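# The threshold for flexible solutions of a random $K$-satisfiability formula at large $K$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solution of a $K$-SAT formula is flexible if it leaves many variables null, that is, unassigned. Zhao and Zhou estimated the maximum null fraction of a random formula by the replica-symmetric (RS) cavity method, and asked how symmetry breaking would refine their estimate. We study this question rigorously for sufficiently large $K$. For every null fraction $\rho$ between $2^{-K}$ and any constant below one, we locate the clause density at which such solutions disappear, with an additive error exponentially small in $K$. The threshold is the first-moment value minus an explicit correction. The RS solutions with nearly uniform messages miss this correction, and it exceeds our error when $\rho\le 1/10$. This determines the error of the RS estimate to leading order at all clause densities from $1.82^K$ to $(1-\varepsilon)2^K\ln 2$.

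## I. INTRODUCTION

A random $K$-SAT formula with $N$ variables and $\alpha N$ clauses ceases to be satisfiable at a critical density $\alpha_{\rm s}$. For large $K$, Achlioptas and Peres located this density within $O(K)$ [1]. Coja-Oghlan and Panagiotou proved that it equals $2^K\ln2-(1+\ln 2)/2+o_K(1)$ [2], and Ding, Sly and Sun determined it exactly [3]. Its existence for every $K$ was established recently [4,5].

Much less is known about atypical solutions. Zhao and Zhou [6] considered those which satisfy all the clauses with as few variables as possible. They introduced a three-state model and estimated the maximum null fraction $\rho_0^{\max}$ from the zero of its RS entropy. They noted that the RS theory is inadequate at low temperature, and left its refinement open.

In logic these solutions are the shortest implicants. Boufkhad and Dubois bounded the lengths of prime implicants through their expected number [7], and Hugel and Boufkhad set up a second-moment framework that covers implicants [8]. We know of no earlier result locating the threshold for a prescribed null fraction within a bounded additive error.

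Here we locate it with an exponentially small additive error, for large $K$ and $2^{-K}\le\rho\le\rho_*<1$. These null fractions correspond to densities from $(1+\varepsilon)^K$ up to $\alpha_{\rm s}-0.2$. On the branch with nearly uniform messages, the RS threshold is too high by $1+o_K(1)$ at $\rho=2^{-K}$. The discrepancy is much larger inside the satisfiable phase: at $\rho=1/(K\ln K)$ it is of order $K/\ln K$. It comes from variables that are needed by a single clause, and can hand that clause over to a null variable.

Several ingredients have precedents.

- Counting locally optimal solutions goes back to Refs. [7,9].
- Second moments that count each cluster once appear in Refs. [2,10], and Ref. [10] treats the analogous exchanges in independent sets.
- Frieze combined a weak second-moment bound with concentration [11].
- Section V adapts the clause-replacement and deletion arguments of Refs. [5,12] to a prescribed number of null variables.

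The main new step is to apply concentration to a partition function over nearly orthogonal solutions. Its fluctuations are small enough to preserve the correction.

Section II states the results and analyses the RS equations. Section III proves the upper bound on the threshold, and Secs. IV and V prove the lower bound. Section VI concludes.

## II. MEAN FIELD PREDICTION AND ITS CORRECTION

The formula has $M=\alpha N$ independent clauses, each with $K$ distinct random variables and random signs. We identify a three-state configuration with the set $T$ of its true literals. A variable is null if neither of its literals is in $T$, and $T$ is a *solution* if it meets every clause. "With high probability" (whp) refers to $N\to\infty$ at fixed $K$.

In the proofs we draw the $K$ literals of a clause independently. With probability bounded away from zero no clause repeats a variable, and conditioning on this event restores the original model. Statements that hold whp therefore carry over. We omit integer roundings, and factors $e^{o(N)}$ in exponential estimates.

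At the ensemble level, the RS equations of Ref. [6] concern the law of $Q=1-q_{i\to a}(J_a^i)$, the cavity probability that a literal is not true. Let $w$ be a product of $K-1$ independent copies of $Q$. Let $P_+$ and $P_-$ be independent, each a product of ${\rm Poisson}(K\alpha/2)$ independent copies of $1-w$. At inverse temperature $\beta$,

$$
Q\overset{d}{=}1-P_+/z,\qquad z=e^\beta P_+P_-+P_++P_- . \tag{1}
$$

The null fraction is $\rho_0=\mathbb E[e^\beta P_+P_-/z]=2\,\mathbb EQ-1$, and the entropy is

$$
s=\mathbb E\ln z-(K-1)\alpha\,\mathbb E\ln(1-Q_1\cdots Q_K)-\beta\rho_0 . \tag{2}
$$

For a null fraction $\rho$, put

$$
m=\frac{1+\rho}2,\qquad p=m^K,\qquad h=-\rho\ln\rho-(1-\rho)\ln\frac{1-\rho}{2}.
$$

There are $e^{Nh}$ configurations with this null fraction, and each violates a random clause with probability $p$. The annealed entropy and its zero are

$$
S(\rho,\alpha)=h+\alpha\ln(1-p),\qquad \alpha_1=\frac{h}{-\ln(1-p)} .
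$$

The correction is

$$
\Delta=(1-\rho)\,e^{-\lambda}(1+\lambda\psi), \tag{3}
$$

where

$$
\lambda=\frac{Kh}{1+\rho},\qquad \psi=1-\frac1K\sum_{j=0}^{K-1}\kappa^j,\qquad \kappa=\frac{1-\rho}{1+\rho}.
$$

**Theorem 1.** *Fix $\rho_*<1$. There are constants $C_0$ and $K_0$ such that the following hold for $K\ge K_0$ and $2^{-K}\le\rho\le\rho_*$.*

*(a) If $S(\rho,\alpha)\le\Delta-K^{C_0}p^{3/2}$, then whp no solution has null fraction at least $\rho$.*

*(b) If $S(\rho,\alpha)\ge\Delta+K^{C_0}p^{3/2}$, then whp some solution has null fraction at least $\rho$.*

The transition thus occurs at

$$
\alpha=\alpha_1-\Delta/p+O\big(K^{C_0}\sqrt p\,\big). \tag{4}
$$

For small $\rho$ one has $e^{-\lambda}/p=\exp\{-K\rho[\ln(1/\rho)+O(1)]\}$. Hence $\Delta/p\to1$ at $\rho=2^{-K}$, where Eq. (4) gives $2^K\ln2-\frac32\ln2+o_K(1)$. At $\rho=1/(K\ln K)$ one finds $\Delta/p\sim K\ln2/(e\ln K)$.

From now on, $C$, $c$ and implied constants depend only on $\rho_*$, except in estimates of growth in $N$. The notation $\tilde O(x)$ means at most $K^Cx$ in absolute value.

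Since $m\ge1/2$, we have $h\ge-2(1-m)\ln(1-m)\ge-2m\ln m$. Therefore

$$
e^{-\lambda}\le p\le e^{-cK},\qquad \Delta=O(Kp).
$$

By monotonicity in $\alpha$, it suffices to prove Theorem 1 when

$$
|\alpha-\alpha_1|\le K^2,\qquad\text{so that}\qquad \alpha p=h+\tilde O(p). \tag{5}
$$

In this range the slope $-\partial_\rho S$ equals $\beta_1+\tilde O(p)$, where

$$
\beta_1=\lambda+\ln\frac{2\rho}{1-\rho}.
$$

We next compare Eq. (4) with the RS theory. Call a law on $[0,1]$ *narrow* if ${\rm Var}\,Q\le1/K$ and $\mathbb E\ln^4(1-Q)\le2^K$.

**Proposition 2.** *Let $K$ and $\rho$ be as in Theorem 1, and assume Eq. (5). For some $\beta$, Eq. (1) has a narrow solution with $\rho_0=\rho$. Every such solution has $s=S(\rho,\alpha)+\tilde O(p^{3/2})$ and $\beta=\beta_1+o_K(1)$.*

*Proof.* Take any narrow law with mean $m$, and let $\xi=-\ln(1-w)$. For $j\le4$ we have $\mathbb Ew^j\le(m^j+6/K)^{K-1}=O(p^j)$. If $w>(1+m)/2$, then all its factors exceed $(1+m)/2$. By Chebyshev's inequality and $\xi\le-\ln(1-Q_1)$, this event contributes at most $(1+2^K)(C/K)^{K-2}\le p^4$ to $\mathbb E\xi^j$. Outside it, $\xi=w+w^2/2+O(w^3)$.

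Write $-\ln P_\pm=\bar\lambda+y_\pm$ with $\mathbb Ey_\pm=0$. These are compound Poisson variables, with variance $\sigma^2=\tilde O(p)$ and fourth central moment $\tilde O(p^2)$. With $b=\beta-\bar\lambda$,

$$
\ln z=-\bar\lambda+G,\qquad G=\ln\big(e^{b-y_+-y_-}+e^{-y_+}+e^{-y_-}\big).
$$

The derivatives of $G$ of orders one to three are uniformly bounded.

Choose the unique $b$ with $\mathbb E\,\partial_bG=\rho$, and let $\hat\rho=e^b/(e^b+2)$. Taylor's formula gives $\rho-\hat\rho=\tilde O(p)$. The ratio $\partial_bG/\hat\rho$ lies between the least and the greatest of $1,e^{-y_+},e^{-y_-}$, and $\mathbb Ee^{-2y_\pm}\le e^{2\sigma^2}$. Hence also $\rho/\hat\rho=1+\tilde O(\sqrt p)$.

The output $Q'=1-P_+/z$ has mean $m$. It is Lipschitz in $y_\pm$, so its variance is $\tilde O(p)$. Moreover $|\ln(1-Q')|\le C+|y_+|+|y_-|$. We have thus defined a weakly continuous map from the compact convex set of narrow laws with mean $m$ to itself. The Schauder–Tychonoff theorem gives a fixed point.

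At any such fixed point ${\rm Var}\,Q=\tilde O(p)$. Consequently

$$
m^2\sigma^2=\tfrac12K\alpha p^2+\tilde O(p^2),\qquad 2m\bar\lambda=K\alpha p+m\sigma^2+\tilde O(p^2).
$$

The difference $\ln(e^b+2)-b\rho-h$ is a binary relative entropy. It is at most $(\rho-\hat\rho)^2/[\hat\rho(1-\hat\rho)]=\tilde O(p^{3/2})$. Expanding $G$ to second order gives

$$
\begin{aligned}
\mathbb E\ln z-\beta\rho&=h-2m\bar\lambda+m(1-m)\sigma^2+\tilde O(p^{3/2})\\
&=h-K\alpha(p+p^2/2)+\tilde O(p^{3/2}).
\end{aligned}
$$

The same moment estimates show that the clause term of Eq. (2) is $(K-1)\alpha(p+p^2/2)+\tilde O(p^2)$. Adding the two gives $s$, and $\beta=\bar\lambda+b$ gives $\beta$. ∎

The narrow RS entropy therefore changes sign at $\alpha_1+\tilde O(\sqrt p)$. In terms of the null fraction, its error is as follows.

**Corollary 3.** *Fix $\varepsilon>0$, let $K$ be large, and let $1.82^K\le\alpha\le(1-\varepsilon)2^K\ln2$. Let $\rho_1$ solve $S(\rho_1,\alpha)=0$, and evaluate $\psi$ and $\beta_1$ at $\rho_1$. Then whp*

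$$
\rho_0^{\max}=\rho_1\big[1-(2+o_K(1))\,\psi\, e^{-\beta_1}\big]. \tag{6}
$$

*The narrow RS entropy changes sign at null fraction $\rho_1[1+o_K(\psi e^{-\beta_1})]$.*

*Proof.* The function $S$ is concave in $\rho$, positive on $[0,\varepsilon/(2K)]$, and negative at $1/10$. So $\varepsilon/(2K)\le\rho_1\le1/10$. It follows that $\psi$ is bounded below and $\beta_1\sim\lambda$.

On $[0,1/10]$ the ratio $h/(1+\rho)$ is increasing. This gives $\Delta\ge0.9\,e^{-0.863K}$, whereas $p^{3/2}\le e^{-0.896K}$. The errors in Theorem 1 and Proposition 2 are therefore $o_K(\Delta)$.

For $|t|\le2\Delta/\beta_1$ we have $S(\rho_1-t,\alpha)\sim\beta_1t$, and $\Delta$ changes by a factor $1+o_K(1)$. Both claims now follow from

$$
\Delta/\beta_1=2\rho_1e^{-\beta_1}(1+\lambda\psi)/\beta_1\sim2\rho_1\psi e^{-\beta_1}. \qquad ∎
$$

When $\alpha=o(2^K)$ we have $\psi\to1$. The relative error is then simply $2e^{-\beta_{\max}}$ to leading order, where $\beta_{\max}$ is the zero-entropy inverse temperature of Ref. [6].

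Standard interpolation [13] gives a weaker, one-sided statement for every $K$, including the cases $K=3,4$ simulated in Ref. [6].

**Proposition 4.** *Let $K\ge2$. Suppose a solution of Eq. (1) at a finite $\beta>0$ has $s=0$, with all terms of Eq. (2) finite. Then whp every solution of the formula has null fraction at most $\rho_0\,\beta/\ln(e^\beta+2)+o(1)$.*

*Proof.* Give weight $e^\beta$ to each null variable and $1-\zeta$ to each violated clause, where $0<\zeta<1$. Let $Z_t$ be the partition function with ${\rm Poisson}(t\alpha N)$ clauses and ${\rm Poisson}((1-t)K\alpha N)$ independent factors $1-\zeta w\mathbf 1\{\ell\notin T\}$ on random literals $\ell$.

Let $R_n$ be the fraction of literals absent from all of $n$ replicas, and let $q_n=\mathbb EQ^n$. By convexity of $x^K$,

$$
\frac1N\frac{d}{dt}\mathbb E\ln Z_t=-\alpha\sum_{n\ge1}\frac{\zeta^n}{n}\mathbb E\langle R_n^K-KR_nq_n^{K-1}\rangle\le(K-1)\alpha\sum_{n\ge1}\frac{q_n^K}{n}.
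$$

The right side is the clause term of Eq. (2), and $N^{-1}\mathbb E\ln Z_0\to\mathbb E\ln z$ as $\zeta\to1$. For fixed $\zeta$, $\ln Z_1$ is concentrated by bounded differences. Hence the partition function with hard clauses is whp at most $e^{N(s+\beta\rho_0)+o(N)}$. A solution with $n$ null variables, together with its extensions, contributes $(e^\beta+2)^n$ to it. ∎

## III. COUNTING LOCALLY OPTIMAL SOLUTIONS

A clause *supports* $\ell\in T$ if exactly one of its positions holds a literal of $T$, and that literal is $\ell$.

Let $\mathbb P_T$ be the law of ${\rm Poisson}(M)$ independent clauses, each conditioned to meet $T$. If $T$ has null fraction $\rho$, then for every event $E$,

$$
\mathbb P(T\text{ is a solution and }E)\le O(\sqrt M)\,(1-p)^M\,\mathbb P_T(E). \tag{7}
$$

Under $\mathbb P_T$ the supports of different literals form independent Poisson processes. Each has mean $K\alpha p/[2m(1-p)]=\lambda+\tilde O(p)$. In a support, the true literal has a uniform position. The other literals are independent and uniform outside $T$, and each belongs to a non-null variable with probability $\kappa$.

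*Proof of Theorem 1(a).* We have $\beta_1\ge K\ln(1/m)+\ln2\rho$. This function of $\rho$ first increases and then decreases, so on $[2^{-K},\rho_*]$ it is at least $\ln2-o_K(1)$. By concavity,

$$
S(\rho',\alpha)\le S(\rho,\alpha)-(\rho'-\rho)/2\qquad(\rho'\ge\rho).
$$

The plain first moment therefore excludes null fractions $\rho'\ge\rho+2\Delta$. Consider $\rho\le\rho'\le\rho+2\Delta$. Here $m'=(1+\rho')/2$, and the mean number of supports is $\lambda'=\lambda+\tilde O(p)$.

Among the solutions with the most null variables, choose one that minimizes the sum of the indices of its non-null variables. If no clause repeats a variable, this solution has two properties.

1. Every true literal has a support, since otherwise it could be removed.
2. If a true literal has only one support, that clause contains no null variable of smaller index. Otherwise the two variables could exchange roles.

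Let $n_i$ be the number of null variables with index below $i$. Under $\mathbb P_T$, the two properties hold with probability at most $e^{-U}$, where

$$
U=\sum_{i\text{ non-null}}e^{-\lambda'}\Big\{1+\lambda'\Big[1-\Big(1-\frac{n_i}{m'N}\Big)_+^{K-1}\Big]\Big\}.
$$

To sum over $T$, make each variable null independently with probability $\rho'$, and otherwise give it a random sign. Every configuration with null fraction $\rho'$ then has probability $e^{-Nh(\rho')}$. Since

$$
\int_0^1\big[1-(1-t\rho/m)^{K-1}\big]\,dt=\psi,
$$

we have $\mathbb EU=N[\Delta+\tilde O(p^2)]$.

Changing one variable changes $U$ by $\tilde O(p)$. The bounded-differences inequality thus gives $\mathbb Ee^{-U}\le e^{-N[\Delta-\tilde O(p^2)]}$. By Eq. (7), the expected number of solutions with both properties is at most

$$
\exp N\big[S(\rho,\alpha)-\Delta+\tilde O(p^2)\big].
$$

This is exponentially small in $N$, and there are at most $N$ values of $\rho'$ to consider. ∎

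## IV. NEARLY ORTHOGONAL SOLUTIONS

In this section all configurations have null fraction $\rho$. We assume Eq. (5) and

$$
\Sigma\equiv S(\rho,\alpha)-\Delta\ge\tfrac12K^{C_0}p^{3/2}. \tag{8}
$$

The implied constants below do not depend on $C_0$, which we choose larger than all of them.

For two configurations, write $|T\setminus T'|=dN$. The fraction of literals lying in neither is $R=m-d/2$. Call the pair *nearly orthogonal* if $|R-m^2|\le1/K$.

**Lemma 5.** *With probability at least $e^{-\tilde O(p^2)N}$, there are $e^{\Sigma N/2}$ pairwise nearly orthogonal solutions.*

*Proof.* Call $\ell\in T$ *loose* if it has no support, or if it has exactly one support and a null variable occupies an earlier position of that clause. Call a solution *firm* if it has no loose literal. Adding supports never makes a literal loose.

Under $\mathbb P_T$ the literals of $T$ are loose independently, each with probability

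$$
\delta=e^{-\lambda}(1+\lambda\psi)+\tilde O(p^2). \tag{9}
$$

Equation (9) remains valid if the clause intensity is multiplied by $1+O(p)$. Let $X$ count the firm solutions.

*First moment.* Lower the Poisson mean to $(\alpha-1)N$, and condition on $T$ being firm. The number of clauses is then a sum of independent terms. Its variance is $O(N)$, and its mean is at most $[\alpha-1+\tilde O(p)]N$. So it is whp at most $M$.

By monotonicity, $M$ clauses conditioned to meet $T$ make $T$ firm with probability at least $\frac12(1-\delta)^{|T|}$. Hence

$$
\mathbb EX\ge e^{N[\Sigma-\tilde O(p^2)]}. \tag{10}
$$

We divide the ordered pairs of firm solutions into four classes.

*(i) Close pairs: $d\le e^{-\lambda/3}$.* Put $A=T\setminus T'$, $B=T'\setminus T$ and $k=dN$. Let $f$ be the number of flipped variables, which have one literal in $A$ and the other in $B$.

Call a clause a *link* if it avoids $T\cap T'$. All supports of $A$ in $T$, and of $B$ in $T'$, are links. If both solutions are firm, there are $k+j$ links with $j\ge0$. We claim that

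$$
j+f\ge k/3. \tag{11}
$$

At least $k-j$ links are the only support of a literal of $A$, and the same holds for $B$. So at least $k-3j$ links are the only support both of some $\ell\in A$ and of some $\ell'\in B$. If neither variable is flipped, then $\ell'$ is null in $T$ and $\ell$ is null in $T'$. Whichever comes later in the clause would then be loose. Hence each such link involves a flipped variable. This gives $k-3j\le2f$, which implies Eq. (11).

Now work under $\mathbb P_T$, conditioned on $T$ being firm. For $k\ge1$ put $x=K^3d\le1$. If $T'$ is a solution, then all $n_\ell\ge1$ supports of each $\ell\in A$ meet $B$. Supports that meet $B$ have intensity $\mu=O(K^2d)\le x$. Therefore

$$
\mathbb E\big[x^{1-n_\ell};\ \text{all supports of }\ell\text{ meet }B\big]\le Ce^{-\lambda}x(e^{\mu/x}-1)\le CK^2d\,e^{-\lambda}.
$$

Any other link has at least two positions in $A$ and one in $B$. The number $J$ of such links is an independent Poisson variable with mean $O(K^3d^3)N$, so $\mathbb Ex^{-J}\le e^k$.

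Since $j=\sum_{\ell\in A}(n_\ell-1)+J$, Eq. (11) bounds the probability that $T'$ is firm by

$$
x^{k/3-f}\,(CK^2d\,e^{-\lambda})^k .
$$

The number of choices of $T'$ is at most $\binom Nk2^k\binom{2N}{k-f}\le C^kd^{f-2k}$. The product of the two bounds is at most

$$
\big(CK^3e^{-\lambda}d^{-2/3}\big)^{dN}\le\exp\big[N(CK^3e^{-\lambda})^{3/2}\big].
$$

By Eq. (7), close pairs, including identical ones, have expected number at most $e^{N[\Sigma+\tilde O(p^{3/2})]}$.

*(ii) Intermediate pairs: $e^{-\lambda/3}<d\le d_1$,* where $d_1$ is a small constant. We ignore firmness. The exponent of the expected number of pairs is at most

$$
S+d\ln(2e^2/d^2)-\alpha p\,\big(1-e^{-Kd/2m}\big).
$$

If $Kd/2m\le0.1$, this is at most $S+d(2\lambda/3+3)-0.9\lambda d\le S-\Delta$. Otherwise the subtracted term is at least $0.09h$, and we choose $d_1$ so that the middle term is at most $0.04h$. In both cases the exponent is at most $\Sigma$.

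*(iii) Pairs with $d>d_1$ that are not nearly orthogonal.* Put $r=|R-m^2|$. Apply Hoeffding's inequality to the independent states used in Sec. III. For each $T$, at most $2e^{N(h-2r^2)}$ configurations $T'$ have this value of $r$. Both are solutions with probability $(1-2p+R^K)^M$. The exponent is therefore at most

$$
2S-2r^2+2\alpha(R^K-p^2)_+ . \tag{12}
$$

Here $r>1/K$, while $S$ and $\alpha R^K$ are exponentially small in $K$. So the exponent is negative.

*(iv) Nearly orthogonal pairs.* The last term of Eq. (12) is now $\tilde O(p)\,r$, so the whole expression is at most $2S+\tilde O(p^2)$.

It remains to account for firmness. Condition the clauses to meet both $T$ and $T'$, and Poissonize as in Eq. (7). Call a clause *shared* if it is a support in both solutions. The number $J$ of shared clauses is Poisson, with mean at most $2MK^2R^{K-2}=\tilde O(p)N$.

The unshared supports of the $2|T|$ literals, counted separately in $T$ and $T'$, form independent Poisson processes. Their intensity is at most $1+2p$ times the intensity for a single solution. Shared clauses affect at most $2J$ of these literals. Thus both solutions are firm with probability at most

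$$
\mathbb E(1-\delta)^{2|T|-2J}\le e^{-N[2\Delta-\tilde O(p^2)]}.
$$

This class contributes at most $e^{N[2\Sigma+\tilde O(p^2)]}$.

Let $Y$ count the ordered pairs of firm solutions that are not nearly orthogonal. By Eq. (8),

$$
\mathbb EY\le e^{1.1\Sigma N},\qquad \mathbb EX^2\le e^{N[2\Sigma+\tilde O(p^2)]}.
$$

By Eq. (10) and the Paley–Zygmund inequality, $X\ge\mathbb EX/2$ with probability at least $e^{-\tilde O(p^2)N}$. The event $Y>e^{1.2\Sigma N}$ has probability at most $e^{-0.1\Sigma N}$, which is much smaller. Turán's theorem now gives a pairwise nearly orthogonal family of size at least $X^2/Y\ge e^{\Sigma N/2}$. ∎

To raise this probability we use the following inequality [14]. Let $\Psi$ be a function of independent variables, and let $\Psi^{(i)}$ be its value after resampling the $i$th one. Write $\mathbb E'$ for the average over the resampling. If $\sum_i\mathbb E'(\Psi-\Psi^{(i)})_+^2\le V$ always holds, then

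$$
{\rm Var}\,\Psi\le V,\qquad \mathbb P(\Psi>\mathbb E\Psi+t)\le e^{-t^2/4V}\quad(t>0). \tag{13}
$$

**Lemma 6.** *Let $\eta=2^{-6K}$. Whp some configuration with null fraction $\rho$ violates at most $\eta N$ clauses.*

*Proof.* Let $E(T)$ count the violated clauses, put $W=2/\eta$, and define

$$
\Psi=\max\Big\{\sqrt N,\ \max_{\mathcal C}\ \ln\sum_{T\in\mathcal C}e^{-WE(T)}\Big\}.
$$

Here $\mathcal C$ ranges over the families of pairwise nearly orthogonal configurations.

If $\Psi=\sqrt N$, resampling cannot lower it. Otherwise let $\langle\cdot\rangle$ be the Gibbs average on a maximizing family. Each configuration has Gibbs probability at most $e^{-\sqrt N}$.

For a fresh clause $a$, put $u=\langle\mathbf 1\{T\text{ violates }a\}\rangle$. Removing the old clause cannot decrease any weight, so

$$
\Psi-\Psi^{(i)}\le\min\{W,-\ln(1-u)\}.
$$

Near orthogonality gives $\mathbb E'u^2=\langle R^K\rangle\le(m^2+1/K)^K+o(1)\le Cp^2$.

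For a uniform literal $\ell$, the marginal $\langle\mathbf 1\{\ell\notin T\}\rangle$ has mean $m$ and variance $\langle R\rangle-m^2\le2/K$. The event $u>(1+m)/2$ requires all $K$ literals of $a$ to have marginals above $(1+m)/2$. Its probability is therefore at most $(C/K)^K$. It follows that

$$
\mathbb E'(\Psi-\Psi^{(i)})_+^2\le Cp^2+W^2(C/K)^K=O(p^2).
$$

So Eq. (13) holds with $V=CpN$.

Lemma 5 and the tail bound force

$$
\mathbb E\Psi\ge N\big[\Sigma/2-\tilde O(p^{3/2})\big]\ge N\Sigma/4 .
$$

The variance bound then gives $\Psi>\sqrt N$ whp. On this event some $T$ satisfies $3^Ne^{-WE(T)}\ge1$, and hence $E(T)\le\eta N$. ∎

## V. REMOVAL OF THE VIOLATED CLAUSES

Let clauses arrive as a Poisson process of rate one. A set of literals *dies* when a clause disjoint from it arrives, and a family dies with its last member. All lifetimes are capped at a time $t_*\le2^{K+1}N$. Put $L=K2^K$.

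**Lemma 7.** *Let $\mathcal B$ be a fixed family of sets of literals not involving the variable $v$. Let $\tau^*$ be its lifetime against the clauses that avoid $v$. Let $\tau$ be the lifetime, against all clauses, of the family of sets $T\cup\{x_v\}$ and $T\cup\{\bar x_v\}$ with $T\in\mathcal B$. For large $K$ and $N$,*

$$
\|\tau^*-\tau\|_{3/2}\le CL .
$$

*Proof.* Work first on the variables other than $v$. For a nonempty family $\mathcal S$, let $q=q(\mathcal S)$ be the probability that ${\rm Poisson}(L)$ random clauses of length $K-2$ kill it.

If a fraction $b$ of the literals lies in no surviving member, one more clause of length $k$ kills the family with probability $b^k$. Interpolate linearly from ${\rm Poisson}(L)$ short clauses to ${\rm Poisson}(L\theta^{-2})$ clauses of length $K$. The derivative of the killing probability is

$$
L\,\mathbb E\big[\theta^{-2}b^K-b^{K-2};\ \text{family alive}\big]\ge-L\theta^{K-2}.
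$$

Choose $\theta=(q/2L)^{1/(K-2)}$, so that $\theta^{-2}\le5q^{-0.1}$. The clauses avoiding $v$ in a time interval of length $6Lq^{-0.1}$ then kill $\mathcal S$ with probability at least $q/2$. Disjoint intervals are independent, so

$$
\mathbb E[\text{lifetime of }\mathcal S]\le12L\,q^{-1.1}. \tag{14}
$$

Let $\mathcal S_t$ be the part of $\mathcal B$ that survives the clauses avoiding $v$ until time $t$, and put $q_t=q(\mathcal S_t)$. With probability $O(N^{-2})$ some clause contains $v$ at least three times. This event contributes $o(1)$ to the moment we need, and we discard it.

Suppose $\tau\le t<\tau^*$. Then $\mathcal S_t$ is killed by the clauses containing $x_v$ but not $\bar x_v$, and also by those containing $\bar x_v$ but not $x_v$. These two collections are independent, and each has mean size at most $L$. Keeping only $K-2$ other literals of each clause makes killing easier. Given the clauses avoiding $v$, the event therefore has probability at most $q_t^2$.

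Equation (14) and Jensen's inequality give

$$
\begin{aligned}
\mathbb E(\tau^*-\tau)^{3/2}&\le\tfrac32\,\mathbb E\int_0^{\tau^*}q_t^2\,(\tau^*-t)^{1/2}\,dt+o(1)\\
&\le C\sqrt L\;\mathbb E\int_0^{\tau^*}q_t^{1.45}\,dt+o(1).
\end{aligned}
$$

Apply Eq. (14) at the first time that $q_t>x$. The expected time spent above $x$ before $\tau^*$ is at most $12Lx^{-1.1}$. The last expectation is therefore at most $CL\int_0^1x^{-0.65}dx=O(L)$. ∎

**Lemma 8.** *Let $\alpha\le2^{K+1}$. Suppose that at density $\alpha$, whp some configuration with null fraction $\rho$ violates at most $\eta N$ clauses. Then at density $\alpha-C_1K2^{-K}$, whp some solution has null fraction at least $\rho-2\eta$. Here $C_1$ is an absolute constant.*

*Proof.* Set $t_*=(\alpha-\eta)N$ and $n_0=(1-\rho+\eta)N$. A set of literals *doubles* a variable if it contains both of its literals. Let $\mathcal A_i$ consist of the sets that involve at most $n_0$ variables and double at most $\eta N$ of them, all with indices at most $i$. Let $\tau_i$ be the lifetime of $\mathcal A_i$.

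Take the configuration in the hypothesis, and add one literal from each violated clause. This gives a member of $\mathcal A_N$ that meets every clause. Hence $\tau_N=t_*$ whp.

If $\tau_i>\tau_{i-1}$, then every longest-lived member of $\mathcal A_i$ doubles $i$. At most $\eta N$ variables can have this property. By symmetry among $1,\dots,i$, the event has probability at most $\eta N/i$.

Apply Lemma 7 to the members of $\mathcal A_i$ that double $i$, with both literals of $i$ removed. Restoring either literal gives a member of $\mathcal A_{i-1}$, so $\tau_i-\tau_{i-1}\le\tau^*-\tau$. Hölder's inequality gives

$$
\mathbb E(\tau_i-\tau_{i-1})\le CL\,(\eta N/i)^{1/3}.
$$

Summing over $i$ and using $L\eta^{1/3}=K2^{-K}$, we obtain

$$
\mathbb E\tau_0\ge(\alpha-CK2^{-K})N. \tag{15}
$$

It remains to prove concentration. Let $\tau(n)$ be the lifetime of the family of configurations with at most $n$ true literals, so that $\tau(n_0)=\tau_0$. Let $\tau_v(n)$ be the same quantity with $v$ and its clauses deleted. By Lemma 7,

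$$
\tau_v(n-1)-D_{v,n}\le\tau(n)\le\tau_v(n),\qquad \|D_{v,n}\|_{3/2}\le CL .
$$

Let $\bar\tau$ and $\bar\tau_v$ be the averages over $n_0<n\le n_0+\eta N$. The differences $\tau_v(n)-\tau_v(n-1)$ telescope, so

$$
\|\bar\tau_v-\bar\tau\|_{3/2}\le t_*/(\eta N)+CL .
$$

This is bounded in $N$. Since $0\le\bar\tau_v-\bar\tau\le t_*$, it follows that $\mathbb E(\bar\tau_v-\bar\tau)^2=O(\sqrt N)$.

Group the clauses by the variable in their first position. The groups are independent, and $\bar\tau_v$ does not depend on group $v$. The Efron–Stein inequality gives ${\rm Var}\,\bar\tau=O(N^{3/2})$. Thus whp

$$
\tau(n_0+\eta N)\ge\bar\tau\ge\mathbb E\tau_0-o(N).
$$

The lemma follows from Eq. (15) and the concentration of the number of arrivals. ∎

*Proof of Theorem 1(b).* By monotonicity we may assume equality in the hypothesis. Replace $(\rho,\alpha)$ by $(\rho+2\eta,\ \alpha+C_1K2^{-K})$, and $\rho_*$ by $(1+\rho_*)/2$. This changes $S-\Delta$ by $\tilde O(p^2)$, so Eqs. (5) and (8) hold at the new parameters. Lemma 6 applies there, and Lemma 8 returns a solution with null fraction at least $\rho$ at density $\alpha$. ∎

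## VI. CONCLUSION

For large $K$ and $2^{-K}\le\rho\le\rho_*<1$, solutions with null fraction $\rho$ disappear at the density given in Eq. (4). In the range of Corollary 3, Eq. (6) shows how much the estimate of Zhao and Zhou, taken on the narrow branch, can be improved. The correction cannot be omitted, and no further symmetry breaking can change its leading term.

The results have four limits.

- The constant $K_0$ is not explicit. For $K=3$ and $4$ we prove only Proposition 4.
- Beyond $\rho\approx0.1$ the correction falls below our error term, although Eq. (4) remains valid.
- We have not shown that population dynamics converges to a narrow RS solution.
- The existence proof gives no efficient algorithm, so it does not show how close message passing can come to the optimum.

## References

[1] D. Achlioptas and Y. Peres, J. Amer. Math. Soc. **17**, 947 (2004).

[2] A. Coja-Oghlan and K. Panagiotou, Adv. Math. **288**, 985 (2016).

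[3] J. Ding, A. Sly and N. Sun, Ann. of Math. **196**, 1 (2022).

[4] G. Carenini, Electronic Colloquium on Computational Complexity, Report 229 (2026).

[5] OpenAI, *A limiting satisfiability threshold for every fixed clause size*, preprint (2026). See also the exposition by D. Gamarnik, arXiv:2611.10139.

[6] H. Zhao and H.-J. Zhou, *Maximally flexible solutions of a random $K$-satisfiability formula*, arXiv:2006.07023.

[7] Y. Boufkhad and O. Dubois, Theoret. Comput. Sci. **215**, 1 (1999).

[8] T. Hugel and Y. Boufkhad, arXiv:1009.5588.

[9] L. M. Kirousis, E. Kranakis, D. Krizanc and Y. C. Stamatiou, Random Struct. Algorithms **12**, 253 (1998).

[10] J. Ding, A. Sly and N. Sun, Acta Math. **217**, 263 (2016).

[11] A. M. Frieze, Discrete Math. **81**, 171 (1990).

[12] OpenAI, *Computing the random 3-SAT threshold*, preprint (2026); D. Panchenko, arXiv:2611.35973.

[13] S. Franz and M. Leone, J. Stat. Phys. **111**, 535 (2003); D. Panchenko and M. Talagrand, Probab. Theory Relat. Fields **130**, 319 (2004).

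[14] S. Boucheron, G. Lugosi and P. Massart, Ann. Probab. **31**, 1583 (2003).
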